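# WHAT CAN BE ESTIMATED ABOUT THE SHAPE OF A CONTINUOUS DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of modes of a univariate density can be consistently estimated, while the existence of a flat part cannot. We find the general rule behind such facts, for independent observations from a continuous density on $[0,1]^d$ with no further smoothness assumption. For $d\ge2$, a feature that is invariant under volume preserving homeomorphisms has a consistent estimate if and only if it is continuous under light smoothing. A smoothing is light when it only mixes points joined by paths along which the density is nearly constant. A parallel criterion holds in every dimension for topological features, those that are also invariant under homeomorphisms that change volumes. In each dimension one explicit estimate of the density is universal: whenever a feature covered by these criteria can be estimated at all, plugging in this estimate is strongly consistent. For $d\ge2$ it follows that a topological feature with countably many values can be estimated only if it is a function of the minimum and the maximum of the density. We also determine which real valued topological features have consistent one-sided confidence bounds.

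*Key words and phrases*: Consistent estimability, bumps, clusters, topological inference, Baire category, one-sided confidence bounds.

## 0. Introduction

This paper asks which aspects of the shape of a density can be learned from a sample. Donoho (1988) showed that the number of modes on the line can be estimated consistently. Fraiman and Meloche (1999) studied counts of significant modes, and proved that neither the existence of a flat part nor the finiteness of the number of modes can be estimated. Devroye and Lugosi (2002) settled further properties case by case. In several dimensions, shape is described by the clusters of a level set, the cluster tree or the persistence diagram. Positive results there rest on stability in the sup norm (Cohen-Steiner *et al.* (2007), Fasy *et al.* (2014)) or on conditions that rule out thin bridges between clusters (Chaudhuri and Dasgupta (2010), Steinwart (2015)).

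We write $\mathcal I=[0,1]^d$, $\mathcal C(\mathcal I)$ for the continuous functions on $\mathcal I$, and $\mathcal{CD}(\mathcal I)$ for the continuous densities. Let $\mathcal H$ be the group of homeomorphisms of $\mathcal I$ that fix every boundary point, and $\mathcal H_0$ the subgroup of those that preserve volume. A *feature* $\phi$ is a map from densities to a separable metric space. No measurability is assumed. We call $\phi$ *coordinate free* if $\phi(f\circ h)=\phi(f)$ for all $h\in\mathcal H_0$. We call it *topological* if the same identity holds whenever $h\in\mathcal H$ and $f\circ h$ is a density. All the features named above are topological, when clusters are recorded without their positions. The probability of the largest cluster, the volume of the support and the entropy are coordinate free.

Fraiman and Meloche (1999) remarked that a sufficiently small amount of smoothing leaves their count of bumps unchanged. Our main result, Theorem 3.3, shows that a property of this kind is exactly what makes estimation possible. For $d\ge2$, a coordinate free feature is consistently estimable on $\mathcal{CD}(\mathcal I)$ if and only if it changes little under every sufficiently light smoothing of the density. For topological features there is a similar criterion in all dimensions, in which smoothings are replaced by maps that displace the values of the density. These maps must preserve order when $d=1$ and need not when $d\ge2$.

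The theorem also shows that there is no need to design a procedure for each feature. We construct a single estimate $\hat f_n$ such that $\phi(\hat f_n)$ is strongly consistent for every estimable feature of these types. For $d\ge2$ it has an unusual property: with high probability it is *exactly* a smoothed version of the true density, the sampling error having been absorbed into the kernel. Without an invariance assumption no universal estimate exists.

General conditions for consistent estimability go back to LeCam and Schwartz (1960). Dembo and Peres (1994) proved that two families of bounded densities can be told apart if and only if both are $F_\sigma$ sets in the weak topology of their union. Recent work includes Boeken *et al.* (2026) and, for nontrivial tests, Larsson *et al.* (2026). To use the criteria for consistency one has to find, or rule out, a global approximation or decomposition, and the resulting procedure depends on it. Our criterion is checked at one density at a time and always leads to the same procedure. This makes a complete classification of counts possible. For $d\ge2$, no count of modes, clusters or holes is estimable over all continuous densities unless it is determined by $\min f$ and $\max f$ (Theorem 4.2). More can be estimated if smoothness is assumed; see Remark 4.

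Several ingredients are borrowed. The category argument adapts those of LeCam and Schwartz, Dembo and Peres, and Fraiman and Meloche. Approximating a doubly stochastic kernel by exchanges of small cubes follows Lax (1971) and Brenier and Gangbo (2003). What we add is a bound on the resulting change of the density in the sup norm. Measuring distance by the oscillation of a function along paths is familiar from Reeb graphs (Bauer *et al.* (2014)). On the line, our estimate is close in spirit to the taut string of Davies and Kovac (2004) and to the histogram of Li *et al.* (2020), both of which avoid spurious modes.

Section 1 sets up the problem and gives the category argument. Section 2 states the criteria and proves their necessity. Section 3 constructs the estimate and proves the main theorem. Section 4 treats counts and confidence bounds, and Section 5 collects remarks and examples.

## 1. Estimability

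Divide $\mathcal I$ into $M=m^d$ equal cells, $m\ge2$, indexed by their centres $z$. Two cells are *adjacent* if they share a face, and connectedness of a set of cells refers to this relation. For $d=1$, let $\lambda_z$ be equal to 1 at $z$ and to 0 at the other centres, linear between consecutive centres, and constant on the two extreme half cells. For $d\ge2$, let $\lambda_z$ be the product of these functions over the coordinates. Then $\sum_z\lambda_z=1$ and $\int\lambda_z=1/M$. The *grid function* of an array $c$ is
$$[c]=\sum_zc_z\lambda_z .$$
By moving one coordinate at a time, we can join any point to a centre by a path along which $[c]$ does not decrease, and also by one along which it does not increase.

A class $\mathcal B\subset\mathcal{CD}(\mathcal I)$ is *admissible* if it contains

- every density $G\circ h$ with $G$ a grid function and $h\in\mathcal H$;
- every density that is a uniform limit of functions $f\circ h_j$, with $f\in\mathcal B$ and $h_j\in\mathcal H$.

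The main example is $\mathcal{CD}(\mathcal I)$. For another, let $\gamma\ge0$ and let $\rho_\gamma(f)$ be the supremum of the sizes of finite sets with the following property: any connected subset of $\mathcal I$ containing two of the points, $x$ and $x'$, contains a point where $f<\min\{f(x),f(x')\}-\gamma$. Thus $\rho_0$ is the number of modes and $\rho_\gamma$ is the number of bumps of prominence greater than $\gamma$. These features are topological, lower semicontinuous in the sup norm, and finite on grid functions. Hence the densities with finitely many modes form an admissible class.

From now on $\mathcal B$ is admissible, features are defined on $\mathcal B$, and $X_1,X_2,\ldots$ are independent with density $f\in\mathcal B$. A feature $\phi$ is *estimable* if there are statistics $T_n(X_1,\ldots,X_n)$ that converge in probability to $\phi(f)$ for every $f\in\mathcal B$. We say that $G_j\to g$ *weakly* if the $G_j$ are uniformly bounded and $\int G_jw\to\int gw$ for all $w\in\mathcal L^1$.

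LEMMA 1.1. *Let $\phi$ be estimable and equal to a constant $\phi_0$ on a nonempty set $\mathcal O$ whose uniform closure lies in $\mathcal B$. For every $\eta\in(0,1)$ there are $f_1\in\mathcal O$ and $r>0$ with the following property. If $g\in\mathcal B$ is the weak limit of densities $G_j\in\mathcal O$ with $\|G_j-f_1\|_\infty\le2r$, then $\operatorname{dist}(\phi(g),\phi_0)\le\eta$.*

PROOF. Let $T_n$ be consistent and put
$$e_n(g)=\mathcal E_g\min\{1,\operatorname{dist}(T_n,\phi_0)\}.$$
Then $e_n(g)\to\min\{1,\operatorname{dist}(\phi(g),\phi_0)\}$ for all $g\in\mathcal B$. If $G_j\to g$ weakly, the $n$-fold product densities converge weakly too, since sums of product functions are dense in $\mathcal L^1(\mathcal I^n)$. Hence $e_n(G_j)\to e_n(g)$. In particular $e_n$ is continuous in the sup norm.

The complete metric space $\overline{\mathcal O}$ is the union over $N$ of the closed sets
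$$\{g\in\overline{\mathcal O}:|e_n(g)-e_{n'}(g)|\le\eta\ \text{ for all }n,n'\ge N\}.$$
By Baire's theorem one of them contains a closed ball of $\overline{\mathcal O}$, say of radius $2r$, whose centre $f_1$ may be taken in $\mathcal O$. Since $e_{n'}\to0$ on $\mathcal O$, we get $e_n(G_j)\le\eta$ for all $j$ and all $n\ge N$. Let $j\to\infty$ and then $n\to\infty$. ∎

A homeomorphism may change the integral of a function. The next lemma restores it.

LEMMA 1.2.

i) *If $G\in\mathcal C(\mathcal I)$ and $0\le\min G<1<\max G$, there are $h_j\in\mathcal H$ such that the $G\circ h_j$ are densities and converge in $\mathcal L^1$ to the uniform density.*

ii) *Let $f_1\in\mathcal{CD}(\mathcal I)$ be nonconstant and let $r>0$. There is a $\delta>0$ with the following property. Suppose that nonnegative $G_j\in\mathcal C(\mathcal I)$ converge in $\mathcal L^1$ to $g\in\mathcal C(\mathcal I)$, where $\|g-f_1\|_\infty\le\delta$. Then, along a subsequence, there are $\theta_j,\theta\in\mathcal H$ such that $G_j\circ\theta_j$ is a density, $G_j\circ\theta_j\to g\circ\theta$ in $\mathcal L^1$, and $\|f_1\circ\theta_j-f_1\|_\infty\le r$.*

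PROOF. Let $Q\subset\mathcal I$ be a closed cube and $p$ an interior point of $Q$. Let $\mu$ be the gauge of $Q$ about $p$, which is linear on rays from $p$, vanishes at $p$ and equals 1 on $\partial Q$. For $0\le u<1$ define the *contraction*
$$\kappa_{u,p}(x)=p+\frac{1-u}{1-u\mu(x)}\,(x-p),\qquad x\in Q,$$
and put $\kappa_{u,p}(x)=x$ outside $Q$. It belongs to $\mathcal H$, depends continuously on $(u,p)$, and is the identity for $u=0$. As $u\to1$ it tends to $p$ on the interior of $Q$. It is bi-Lipschitz with Jacobian at least $(1-u)^d$, so
$$\|G\circ\kappa_{u,p}\|_1\le(1-u)^{-d}\|G\|_1.\tag{1.1}$$

For i), take $Q=\mathcal I$ and interior points with $G(p_-)<1<G(p_+)$. As $u\to1$, $\|G\circ\kappa_{u,p}-G(p)\|_1\to0$ uniformly for $p$ on the segment $[p_-,p_+]$. For $u$ near 1, some $p(u)$ on this segment therefore gives integral one. Then $G(p(u))\to1$, and i) follows.

For ii), take a cube $Q$ on which $f_1$ is nonconstant and has oscillation at most $r$. Take interior points $p_-$ and $p_+$ where $f_1$ is respectively below and above its mean over $Q$. For some $u_0<1$ and $\delta>0$,
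$$\int f_1\circ\kappa_{u_0,p_-}<1-\delta,\qquad\int f_1\circ\kappa_{u_0,p_+}>1+\delta .$$
The maps $\kappa_{u,p_\pm}$, $0\le u\le u_0$, form a compact path in $\mathcal H$, and each of them changes $f_1$ by at most $r$. The quantity $\int g\circ\theta-1$ has opposite signs at the two ends of the path. By (1.1), so does $\int G_j\circ\theta-1$ for large $j$, and it therefore vanishes at some $\theta_j$. Pass to a subsequence with $\theta_j\to\theta$ uniformly. Then
$$\|G_j\circ\theta_j-g\circ\theta\|_1\le(1-u_0)^{-d}\|G_j-g\|_1+\|g\circ\theta_j-g\circ\theta\|_1\to0.\qquad∎$$

Let $\mathcal B^*$ be the set of functions $G$ such that $G\circ h\in\mathcal B$ for some $h\in\mathcal H$. A topological feature extends unambiguously to $\mathcal B^*$ by $\phi(G)=\phi(G\circ h)$. By Lemma 1.2, $\mathcal B^*$ contains all grid functions with $0\le\min G<1<\max G$.

## 2. General results

For $f\in\mathcal C(\mathcal I)$, $x\in\mathcal I$ and $\epsilon>0$, let $C_f(x,\epsilon)$ be the connected component containing $x$ of
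$$\{y\in\mathcal I:|f(y)-f(x)|<\epsilon\}.$$
It is open in $\mathcal I$, and its image under $f$ is an interval. We write $\omega$ for the modulus of continuity of $f$ with respect to the maximum norm on $\mathcal I$.

We call $g$ an *$\epsilon$-smoothing* of $f$ if
$$g(x)=\int K(x,y)f(y)\,dy,$$
where $K$ is continuous, nonnegative and symmetric, $\int K(x,y)dy=1$, and $K(x,y)=0$ unless $y\in C_f(x,\epsilon)$. Such a kernel may have a long reach where $f$ is nearly flat.

We call $g\in\mathcal C(\mathcal I)$ an *$\epsilon$-blur* of $f$ if
$$g=f\circ\sigma,\qquad\sigma(x)\in C_f(x,\epsilon)\ \text{ for all }x,$$
where the map $\sigma$ is arbitrary if $d\ge2$ and nondecreasing if $d=1$. It need not be continuous. A *blur* is an $\epsilon$-blur for some $\epsilon$.

In both cases $\|g-f\|_\infty\le\epsilon$. For $d\ge2$, every $\epsilon$-smoothing is an $\epsilon$-blur. Since $C_{f\circ h}(x,\epsilon)=h^{-1}C_f(h(x),\epsilon)$, composing both $f$ and $g$ with $h$ preserves $\epsilon$-blurs if $h\in\mathcal H$, and preserves $\epsilon$-smoothings if $h\in\mathcal H_0$.

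Our two criteria are the following.

**(S)** For every $f\in\mathcal B$ and $\eta>0$ there is an $\epsilon>0$ such that $\operatorname{dist}(\phi(g),\phi(f))\le\eta$ for all $\epsilon$-smoothings $g\in\mathcal B$ of $f$.

**(B)** For every $f\in\mathcal B$ and $\eta>0$ there is an $\epsilon>0$ such that $\operatorname{dist}(\phi(g),\phi(f))\le\eta$ for all $\epsilon$-blurs $g\in\mathcal B^*$ of $f$.

Condition (B) is used for topological features, and by invariance it then holds at every $f\in\mathcal B^*$.

To prove necessity, we show that a smoothing or a blur of $f$ can be imitated by functions that have exactly the shape of $f$ and stay uniformly close to it. We use repeatedly that, for homeomorphisms $h$ and $h'$,
$$\|f\circ h\circ h'-f\|_\infty\le\|f\circ h-f\|_\infty+\|f\circ h'-f\|_\infty.\tag{2.1}$$

LEMMA 2.1. *Let $d\ge2$ and let $g$ be an $\epsilon$-smoothing of $f$. There are $\psi_j\in\mathcal H_0$ such that $\|f\circ\psi_j-f\|_\infty\le25\epsilon$ and $f\circ\psi_j\to g$ weakly.*

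PROOF. We first show how to exchange two adjacent cubes of a grid. Their union is a box $R\times R'$, where $R$ is a planar rectangle made of two squares and $R'$ is a cube of dimension $d-2$. On $R$ use coordinates $(\mu,\vartheta)$, where $\mu$ is the gauge about the centre and $\vartheta\in\mathbb R/\mathbb Z$ is the fraction of the area of $R$ swept by the ray from the centre. The area element is proportional to $\mu\,d\mu\,d\vartheta$. If $\chi(\mu,x')$ is continuous and vanishes on the boundary of the box, the map
$$(\mu,\vartheta,x')\mapsto(\mu,\vartheta+\chi(\mu,x')/2,\,x'),$$
extended by the identity, belongs to $\mathcal H_0$. Where $\chi=1$ it is the central symmetry of $R$. With a suitable $\chi$ it thus exchanges the two cubes, except on a set of arbitrarily small volume. We call such a map a *half turn*.

Divide $\mathcal I$ into closed cubes $Q_a$ of side $1/j$, where $\omega(1/j)<\epsilon$, and put $\pi_{ab}=\int_{Q_a}\int_{Q_b}K$. This matrix is symmetric, and its row sums are the volumes $|Q_a|$. Subdivide further into small cubes of volume $v$. For each unordered pair $a\ne b$, match $\lfloor\pi_{ab}/v\rfloor$ small cubes of $Q_a$ with as many of $Q_b$, using each small cube at most once.

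If $\pi_{ab}>0$, then $C_f(x,\epsilon)$ meets $Q_b$ for some $x\in Q_a$. The cubes of side $1/j$ that meet $C_f(x,\epsilon)$ form a connected set of cubes, on which $|f-f(x)|<2\epsilon$. They therefore lie in the band
$$U_k=\{(k-2)\epsilon<f<(k+3)\epsilon\},\qquad k=\lfloor f(x)/\epsilon\rfloor .$$
Assign this $k$ to the pairs matched between $Q_a$ and $Q_b$. The transposition of such a pair is a product of transpositions of adjacent small cubes contained in $U_k$. Replace each of these by a half turn.

Let $\psi_j$ be the composition of the resulting maps over all matched pairs, taken in five rounds according to the value of $k$ modulo 5. The bands used in one round are disjoint. A round maps each of them onto itself and moves no other point, so it changes $f$ by at most $5\epsilon$, however many half turns it contains. By (2.1), $\|f\circ\psi_j-f\|_\infty\le25\epsilon$.

The matched pairs are disjoint and all the maps preserve volume. Hence, outside a set of arbitrarily small volume, $\psi_j$ sends each matched cube into its partner and every other small cube into itself. By choosing first $v$ and then the half turns, we make all the volumes $|Q_a\cap\psi_j^{-1}Q_b|$ as close to $\pi_{ab}$ as we wish. We may thus assume that
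$$\Big|\int_{Q_a}(f\circ\psi_j-g)\Big|\le\{2\omega(1/j)+1/j\}\,|Q_a|\qquad\text{for all }a.$$
It follows that $\int(f\circ\psi_j-g)w\to0$ for continuous $w$, and then, by boundedness, for all $w\in\mathcal L^1$. ∎

LEMMA 2.2. *Let $d\ge1$ and let $g$ be an $\epsilon$-blur of $f$. There are $\psi_j\in\mathcal H$ such that $\|f\circ\psi_j-f\|_\infty\le10\epsilon$ and $f\circ\psi_j\to g$ in $\mathcal L^1$.*

PROOF. Write $g=f\circ\sigma$ and take $j$ with $\omega(1/j)<\epsilon$.

Suppose that $d=1$. Put $x_i=i/j$. Let $\sigma_j$ be the linear interpolation of the values $\sigma(x_i)$, $0<i<j$, with $\sigma_j(0)=0$ and $\sigma_j(1)=1$. Then $\psi_j(x)=(1-1/j)\sigma_j(x)+x/j$ belongs to $\mathcal H$. For $x\in[x_i,x_{i+1}]$, the point $\psi_j(x)$ lies in the interval
$$C_f(x_i,\epsilon)\cup[x_i,x_{i+1}]\cup C_f(x_{i+1},\epsilon),$$
so $|f(\psi_j(x))-f(x)|\le2\epsilon$. Moreover $\psi_j\to\sigma$ at all interior continuity points of $\sigma$, hence almost everywhere. Bounded convergence concludes this case.

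Suppose that $d\ge2$. Divide $\mathcal I$ into cubes $Q_i$ of side $1/j$ with centres $x_i$. Choose $y_i\in C_f(x_i,\epsilon)$, interior to $\mathcal I$, with $|f(y_i)-g(x_i)|<1/j$ and with all the points $x_i,y_i$ distinct. Remove from $C_f(x_i,\epsilon)$ the boundary of $\mathcal I$ and the points $x_l,y_l$ for $l\ne i$. The remaining open set $V_i$ is connected, because $d\ge2$. So there is a $\tau_i\in\mathcal H$, equal to the identity outside $V_i$, with $\tau_i(x_i)=y_i$.

With $k_i=\lfloor f(x_i)/\epsilon\rfloor$, the set $V_i$ lies in the band $\{(k_i-1)\epsilon<f<(k_i+2)\epsilon\}$. Let $\tau$ be the composition of all the $\tau_i$, taken in three rounds according to $k_i$ modulo 3. As in Lemma 2.1, each round changes $f$ by at most $3\epsilon$, so $\|f\circ\tau-f\|_\infty\le9\epsilon$. Also $\tau(x_i)=y_i$ for every $i$.

Let $\kappa_u$ act on each $Q_i$ as the contraction towards $x_i$. It changes $f$ by at most $\epsilon$. As $u\to1$, $f\circ\tau\circ\kappa_u$ tends to $f(y_i)$ on the interior of $Q_i$. For $u$ near 1, the map $\psi_j=\tau\circ\kappa_u$ therefore satisfies the required uniform bound, and $\|f\circ\psi_j-g\|_1$ is at most $2/j$ plus the largest oscillation of $g$ on a cube $Q_i$. ∎

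THEOREM 2.3. *For $d\ge2$, an estimable coordinate free feature satisfies* (S). *For $d\ge1$, an estimable topological feature satisfies* (B).

PROOF. Fix $f\in\mathcal B$ and $\eta\in(0,1)$.

For the first statement, apply Lemma 1.1 to $\mathcal O=\{f\circ h:h\in\mathcal H_0\}$. This gives $f_1=f\circ h$ and $r$. Let $25\epsilon\le2r$ and let $g\in\mathcal B$ be an $\epsilon$-smoothing of $f$. Then $g\circ h\in\mathcal B$ is an $\epsilon$-smoothing of $f_1$. By Lemma 2.1 it is a weak limit of members of $\mathcal O$ within $2r$ of $f_1$. Hence $\phi(g)=\phi(g\circ h)$ is within $\eta$ of $\phi(f)$.

For the second statement we may assume that $f$ is nonconstant, since a constant is its own only blur. Apply Lemma 1.1 to the set $\mathcal O$ of densities of the form $f\circ h$, $h\in\mathcal H$. This gives $f_1=f\circ h$ and $r$, and Lemma 1.2 ii) then gives $\delta$. Let $\epsilon\le\min\{\delta,r/10\}$ and let $g\in\mathcal B^*$ be an $\epsilon$-blur of $f$.

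By Lemma 2.2, $g\circ h$ is the $\mathcal L^1$ limit of functions $G_j=f_1\circ\psi_j$ within $r$ of $f_1$. The densities $G_j\circ\theta_j$ of Lemma 1.2 belong to $\mathcal O$ and, by (2.1), lie within $2r$ of $f_1$. Their limit $g\circ h\circ\theta$ is a density in $\mathcal B^*$, hence in $\mathcal B$. Therefore $\phi(g)=\phi(g\circ h\circ\theta)$ is within $\eta$ of $\phi(f)$. ∎

## 3. Histogram based estimate of the shape

For the converse we need an estimate that is itself a smoothing or a blur of $f$. An ordinary density estimate will not do, since its error may raise a peak or deepen a valley.

Fix $\alpha\in(0,1)$ and put
$$m=\max\{2,\lfloor n^{1/(8d)}\rfloor\},\quad M=m^d,\quad t=M\Big(\sqrt{\frac{\log(2Mn^2/\alpha)}{2n}}+\frac1n\Big),\quad s=8M^2t .$$
Then $m\to\infty$ and $s\to0$. Let $w_z$ be the indicator of the cell $z$ if $d=1$, and let $w_z=\lambda_z$ if $d\ge2$. Round the numbers $\sum_iw_z(X_i)$ to nonnegative integers $N_z$ with sum $n$, changing each by at most 1. This can be done by rounding their partial sums down. Define
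$$\hat c_z=MN_z/n,\qquad c_z=M\int w_zf .$$
Both arrays have sum $M$. By Hoeffding's inequality, the event $A_n=\{\max_z|\hat c_z-c_z|\le t\}$ satisfies
$$\mathcal P_f(A_n)\ge1-\alpha/n^2.\tag{3.1}$$

The *spread* of a set of cells is the difference between the largest and the smallest $\hat c_z$ on it. If the whole grid has spread at most $s$, put $\hat f_n=1$. Otherwise, start from the whole grid and keep splitting a piece into two connected pieces, both of spread greater than $s$, until this is no longer possible. Any fixed rule may be used. We call the final pieces *patches*. They are regions on which the data show that $f$ is *not* constant.

If $d=1$, give each cell the value $b_z$ midway between the extreme values of $\hat c$ on its patch. Put $\hat f_n=[b]$ if $\min b<1<\max b$, and $\hat f_n=1$ otherwise. Then $\hat f_n\in\mathcal B^*$. It can be made a density by a change of variable, which affects no topological feature.

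If $d\ge2$, call two cells *linked* when they lie in the same patch or in adjacent patches and $|\hat c_z-\hat c_{z'}|>s/2$. Let $\hat W$ be the symmetric stochastic matrix whose off-diagonal entries are $1/(2M)$ for linked cells and 0 otherwise. Put
$$\hat f_n=[\hat W\hat c].$$
This is a density in $\mathcal B$.

In both cases $\hat f_n$ is a function of the integers $N_z$. Hence $\phi(\hat f_n)$ is measurable whatever $\phi$ may be.

For a patch $P$, let $\tilde P$ be the union of the supports of the $\lambda_z$, $z\in P$. Put
$$\Delta=2t+\omega(3/m),\qquad\epsilon_n=5s+8\Delta .$$
The sequence $\epsilon_n$ depends on $f$ and tends to zero.

LEMMA 3.1. *On $A_n$, if the patches $P$ and $P'$ are equal or adjacent and $x,y\in\tilde P\cup\tilde P'$, then $y\in C_f(x,\epsilon_n)$.*

PROOF. On $A_n$, the values of $\hat c$ on adjacent cells differ by at most $\Delta$. We claim that every patch has spread at most $2s+2\Delta$.

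Suppose not. Take a simple path of cells in the patch from a cell of smallest value $a$ to a cell of largest value. Cut it just after the first cell whose value exceeds $a+s$. The next cell has value at most $a+s+2\Delta$, so both parts have spread greater than $s$. Two disjoint connected subsets of a connected graph extend to a partition into two connected sets. The patch could thus be split, which is a contradiction.

On the support of $\lambda_z$ we have $|f-\hat c_z|\le\Delta$. So $f$ has oscillation at most $2s+4\Delta$ on $\tilde P$. Since $\tilde P$ and $\tilde P'$ intersect, the oscillation on the connected set $\tilde P\cup\tilde P'$ is at most $4s+8\Delta<\epsilon_n$. ∎

LEMMA 3.2. *On $A_n$, the estimate $\hat f_n$ is a blur of $f$. There is an $n_0(f)$ such that, on $A_n$ and for $n\ge n_0(f)$, it is an $\epsilon_n$-blur of $f$ and, if $d\ge2$, an $\epsilon_n$-smoothing of $f$.*

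PROOF. We work on $A_n$. The constant 1 is a blur of $f$, because $f$ takes the value 1. If $f$ is uniform, the whole grid has spread at most $2t\le s$, so $\hat f_n=f$ and the claims hold. Otherwise the spread of the whole grid tends to $\max f-\min f>0$, and patches are formed for all large $n$. Assume from now on that they are formed.

Let $d=1$. Number the patches $P_1,\ldots,P_k$ from left to right, and let $b_i$ be the value given to $P_i$. Since $s>2t$, the averages $c_z$ on $P_i$ take values on both sides of $b_i$. So $f(y_i)=b_i$ at some point $y_i$ in the cells of $P_i$, and $y_1\le\cdots\le y_k$.

Put $\sigma=y_i$ from the first to the last centre of $P_i$, and extend $\sigma$ by $y_1$ and $y_k$ to the ends of $[0,1]$. For $x$ in the gap between the centres of $P_i$ and those of $P_{i+1}$, let $\sigma(x)$ be the first $y\in[y_i,y_{i+1}]$ with $f(y)=[b](x)$. On this gap $[b]$ moves monotonically from $b_i$ to $b_{i+1}$, so $\sigma$ is well defined and nondecreasing. By Lemma 3.1, $[b]=f\circ\sigma$ is an $\epsilon_n$-blur of $f$. For large $n$ this implies $\min b<1<\max b$, so that $\hat f_n=[b]$.

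Let $d\ge2$. The graph of links is connected. Indeed, the two extreme cells of a patch are linked, and every other cell of that patch or of an adjacent one is linked to at least one of them.

The error $e=\hat W(\hat c-c)$ satisfies $|e_z|\le t$ and $\sum_ze_z=0$. We route it along a spanning tree of the graph. For an edge $zz'$ of the tree, let $J_{zz'}$ be the sum of $e$ over the part of the tree that contains $z$ when the edge is removed. Put $J_{zz'}=0$ for all other pairs. Then
$$J_{zz'}=-J_{z'z},\qquad\sum_{z'}J_{zz'}=e_z,\qquad|J_{zz'}|\le Mt .$$
For linked cells, $|c_z-c_{z'}|>s/2-2t\ge2M^2t$. Hence
$$W_{zz'}=\frac1{2M}+\frac{J_{zz'}}{c_{z'}-c_z}$$
is symmetric in $z,z'$ and lies in $[0,1/M]$. Complete $W$ to a symmetric stochastic matrix whose other off-diagonal entries are zero. Then
$$(Wc)_z=c_z+\sum_{z'}W_{zz'}(c_{z'}-c_z)=(\hat Wc)_z+e_z=(\hat W\hat c)_z .$$
Consequently $\hat f_n(x)=\int K(x,y)f(y)dy$, with
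$$K(x,y)=M\sum_{z,z'}\lambda_z(x)\,W_{zz'}\,\lambda_{z'}(y).\tag{3.2}$$
This kernel is continuous, nonnegative and symmetric, and it integrates to one in $y$. By Lemma 3.1 it vanishes unless $y\in C_f(x,\epsilon_n)$. So $\hat f_n$ is an $\epsilon_n$-smoothing of $f$, and therefore also an $\epsilon_n$-blur. ∎

We can now prove the main result.

THEOREM 3.3. *Let $\mathcal B$ be $\mathcal{CD}([0,1]^d)$ or any other admissible class. If $d\ge2$ and $\phi$ is a coordinate free feature on $\mathcal B$, the following are equivalent:*

i) *$\phi$ is estimable;*

ii) *$\phi$ satisfies* (S);

iii) *$\phi(\hat f_n)\to\phi(f)$ almost surely for every $f\in\mathcal B$.*

*If $d\ge1$ and $\phi$ is a topological feature on $\mathcal B$, the same equivalence holds with* (B) *in place of* (S).

PROOF. Theorem 2.3 shows that i) implies ii). By (3.1) and the Borel–Cantelli lemma, almost surely $A_n$ occurs for all large $n$. Since $\epsilon_n\to0$, Lemma 3.2 shows that ii) implies iii). Clearly iii) implies i). ∎

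## 4. Counts and confidence bounds

A blur cannot raise a peak, so (B) is weaker than continuity in the sup norm and leaves room for integer valued features. On the line there are many of them (Remark 0). We now show that for $d\ge2$ there are almost none. The method is to deform one function into another by steps that are blurs in both directions.

LEMMA 4.1. *Let $d\ge2$ and let $S$ be a nonempty connected proper subset of the cells. Fix an array outside $S$, and let $l$ and $u$ be its smallest and largest values on the cells adjacent to $S$. Let $F_v$ be the grid function obtained by giving the value $v$ to all cells of $S$. If $v,v'\in[l,u]$ and $|v-v'|<\epsilon$, then $F_{v'}$ is an $\epsilon$-blur of $F_v$.*

PROOF. Suppose that $v'=v+\delta$ with $0<\delta<\epsilon$, so that $F_v\le F_{v'}\le F_v+\delta$. Join a given point $x$ to a centre by a path along which $F_{v'}$ does not decrease. If this centre is in $S$, continue through adjacent centres of $S$ to an adjacent cell of value $u$. In either case $F_{v'}$ does not decrease along the path, and $F_v=F_{v'}$ at its end.

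Thus $F_v$ starts at or below $F_{v'}(x)$ and ends at or above it. Let $\sigma(x)$ be the first point of the path where $F_v=F_{v'}(x)$. Up to that point,
$$F_v(x)-\delta\le F_{v'}(x)-\delta\le F_v\le F_{v'}(x)\le F_v(x)+\delta,$$
so $\sigma(x)\in C_{F_v}(x,\epsilon)$. For $v'<v$, use descending paths. ∎

THEOREM 4.2. *Let $d\ge2$ and let $\phi$ be a topological feature with countably many values on an admissible class. Then $\phi$ is estimable if and only if*
$$\phi(f)=\Gamma(\min f,\max f)$$
*for a function $\Gamma$ such that, whenever $0\le a<1<b$, $\Gamma(a',b')\to\Gamma(a,b)$ as $(a',b')\to(a,b)$ with $a'\ge a$ and $b'\le b$.*

PROOF. The range of an $\epsilon$-blur of $f$ is contained in that of $f$, and the endpoints differ by at most $\epsilon$. So a feature of the stated form satisfies (B) and is estimable.

Conversely, let $\phi$ be estimable, so that (B) holds on $\mathcal B^*$. Fix $0\le a<1<b$. In the situation of Lemma 4.1, suppose that all the $F_v$ have range $[a,b]$. Then $v\mapsto\phi(F_v)$ is a continuous map from $[l,u]$ to a countable metric space, and is therefore constant. We call a change of $v$ within $[l,u]$ a *move*.

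Take $m=3k$ with $k\ge3$, and group the cells into $k^d$ blocks of $3^d$ cells. The *shell* of a block is the block without its central cell. It is connected since $d\ge2$. Consider an array that is constant on blocks, with values in $[a,b]$, equal to $a$ on a block $A$ and to $b$ on a block $B$. We claim that any third block $T$ can be given any value in $[a,b]$ without changing $\phi$.

The graph of blocks remains connected when any one block is removed. By Menger's theorem, there are paths of blocks from $A$ to $T$ and from $B$ to $T$ that have only $T$ in common. Proceeding from $A$, give the value $a$ to the shells of the intermediate blocks, one at a time. Each step is a move, because the shell is adjacent both to a cell of value $a$ and to its own central cell, which keeps the old value. Do the same from $B$ with the value $b$. Now $T$ is adjacent to cells of values $a$ and $b$, and one move gives it the desired value. Finally, restore the shells in reverse order, again by moves. This proves the claim.

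It follows that $\phi$ takes the same value on any two block constant arrays with range $[a,b]$. Indeed, choose two blocks other than the blocks $A$ and $B$ of either array. In both arrays give these two the values $a$ and $b$, and then give all the other blocks the value $a$.

Now let $f,g\in\mathcal B$ both have range $[a,b]$. For large $k$, give each block a value that $f$ takes on it, using $a$ for one block and $b$ for another. Let $F_k$ be the resulting grid function. Each $F_k(x)$ is an average of values of $f$ at points within $4/m$ of $x$. So for every $\epsilon>0$, $F_k$ is an $\epsilon$-blur of $f$ when $k$ is large. Define $G_k$ from $g$ in the same way. By (B),
$$\phi(f)=\lim_k\phi(F_k)=\lim_k\phi(G_k)=\phi(g).$$
Thus $\phi$ is a function $\Gamma$ of the minimum and the maximum.

Finally, take a grid function $F$ with range $[a,b]$ that depends only on the first coordinate and is nondecreasing in it. The sets $\{|F-F(x)|<\epsilon\}$ are connected. Hence the increasing affine image of $F$ with range $[a',b']\subset[a,b]$ is an $\epsilon$-blur of $F$ as soon as $a'-a<\epsilon$ and $b-b'<\epsilon$. The continuity property of $\Gamma$ follows from (B). ∎

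We turn to one-sided inference. Let $\phi$ take values in $[-\infty,\infty]$. A *consistent lower confidence bound* for $\phi$ is a consistent sequence of estimates $L_n$ such that $\mathcal P_f\{L_n\le\phi(f)\}\ge1-\alpha$ for all $n$ and all $f\in\mathcal B$. Upper bounds are defined in the same way. The next result extends Donoho's (1988) analysis of the number of modes to all topological features.

THEOREM 4.3. *Let $d\ge1$. A topological feature $\phi$ on an admissible class, with values in $[-\infty,\infty]$, has a consistent lower confidence bound if and only if it satisfies* (B) *and*
$$\phi(g)\le\phi(f)\qquad\text{for every }f\in\mathcal B\text{ and every blur }g\in\mathcal B^*\text{ of }f.\tag{4.1}$$
*In that case $\phi(\hat f_n)$ is such a bound, and its coverage holds simultaneously for all these features. For $d\ge2$, they all depend only on $\min f$ and $\max f$. In any dimension, a topological feature with consistent lower and upper confidence bounds is constant.*

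PROOF. Under (B), $\phi(\hat f_n)$ is consistent. Under (4.1), Lemma 3.2 gives $\phi(\hat f_n)\le\phi(f)$ on the event $A_n$, which does not depend on $\phi$.

Conversely, let $L_n$ be a consistent lower bound. Then (B) holds by Theorem 2.3. Let $g\in\mathcal B^*$ be a blur of $f$. After composing $g$ with a homeomorphism we may assume that it is a density. It is still a blur of $f$, because $C_f(x,\epsilon)=\mathcal I$ for large $\epsilon$.

There are densities $f\circ h_j$ that converge in $\mathcal L^1$ to a density $g\circ\theta$ with $\theta\in\mathcal H$. For uniform $g$ this is Lemma 1.2 i), or is trivial if $f$ is uniform too. Otherwise it follows from Lemma 2.2 and from Lemma 1.2 ii) with $f_1=g$. Passing to the limit in the coverage inequality gives
$$\mathcal P_{g\circ\theta}\{L_n\le\phi(f)\}\ge1-\alpha\qquad\text{for all }n.$$
Under $g\circ\theta$, $L_n$ converges in probability to $\phi(g)$. Hence $\phi(g)\le\phi(f)$.

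For $d\ge2$, two functions with the same range are blurs of each other, so (4.1) makes $\phi$ a function of the range. If both $\phi$ and $-\phi$ satisfy (4.1), then $\phi(f)=\phi(1)$ for all $f$, since the uniform density is a blur of every density. ∎

## 5. Remarks and examples

In this section $\mathcal B=\mathcal{CD}(\mathcal I)$ unless stated otherwise.

*Remark* 0. On the line, a blur cannot increase $\rho_\gamma$, because $\sigma$ preserves order. Together with lower semicontinuity, this gives (B) and (4.1). So $\rho_\gamma(\hat f_n)$ is a strongly consistent lower confidence bound for $\rho_\gamma(f)$, simultaneously for all $\gamma\ge0$.

The two negative results of Fraiman and Meloche (1999) also follow at once. For every $\epsilon>0$, any continuous density has $\epsilon$-blurs that are grid functions, and these have flat parts and finitely many modes.

The criterion separates closely related counts as well. Fix a level $\ell>0$. The number of components of $\{f>\ell\}$ is not estimable, since a blur can raise a valley of height exactly $\ell$. Nor is the number of components of $\{f\ge\ell\}$, since a blur can lower a peak of that height. However, the number of components of $\{f\ge\ell\}$ that meet $\{f>\ell\}$ is estimable, by the argument given for $\rho_\gamma$.

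*Remark* 1. For $d\ge2$, Theorem 4.2 rules out $\rho_\gamma$ for every $\gamma\ge0$, and the Betti numbers of $\{f>\ell\}$ in degrees $0,\ldots,d-1$. It does so even if $f$ is known to have finitely many modes. Features that are continuous in the sup norm, such as the persistence diagram, remain estimable.

Brackets of the kind proposed by Fraiman and Meloche also survive. For $\gamma>0$, almost surely for large $n$,
$$\rho_{\gamma+2\epsilon_n}(f)\le\rho_\gamma(\hat f_n)\le\rho_{\gamma-2\epsilon_n}(f).$$
Thus $\rho_\gamma(\hat f_n)$ can fail only at densities having a bump of prominence exactly $\gamma$. The theorem says that every estimate fails somewhere.

*Remark* 2. Here are two coordinate free examples, with $d\ge2$. If $\Psi$ is continuous and convex, smoothing cannot increase $\int\Psi(f)$, by Jensen's inequality. So the indicator of the hypothesis $\int\Psi(f)\le c$ satisfies (S), and the hypothesis is eventually decided correctly by checking it on $\hat f_n$.

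On the other hand, the volume of $\{f>0\}$ is not estimable. Take $f(x)=8(x_1-1/2)_+$. In (3.2), let $W$ average all the cells with $z_1\le1/2+\delta$ and leave the others alone. For large $m$ the result is a $10\delta$-smoothing of $f$ that is positive everywhere, so (S) fails.

*Remark* 3. Some invariance is needed for a universal estimate to exist. The indicator of any single density is estimable, by a Kolmogorov–Smirnov test. A plug-in estimate $\tilde f_n$ serving all these indicators would satisfy $\mathcal P_f\{\tilde f_n=f\}\to1$ for every $f$. This is impossible, since for each $n$ only countably many of the disjoint events $\{\tilde f_n=f\}$ can have positive Lebesgue measure.

*Remark* 4. The necessity of our criteria depends on assuming no smoothness beyond continuity. The Hölder continuous densities do not form an admissible class. On that class $[\hat c]$ converges uniformly at a polynomial rate, so $\rho_{\gamma+1/\log n}([\hat c])$ is consistent for $\rho_\gamma$ in every dimension. Theorem 4.2 shows that for $d\ge2$ some further assumption is unavoidable for every topological count not determined by the range of the density, whereas on the line bumps can be counted without one.
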